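# A Short Proof of the Lin–Jeon Bound for Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Jeon showed that a non-adaptive regression random forest, grown on $n$ points in dimension $d$ with terminal node size $k$, has mean squared error at least of order $k^{-1}(\log n)^{-(d-1)}$. The difficulty lies in bounding the expected number of potential nearest neighbors of the target point. We obtain this bound from one deterministic fact: in a column of points, at most $k$ can have fewer than $k$ others beneath them. Taking expectations leaves a single one-dimensional integral. The proof needs no recursion on the dimension, no binomial or Poisson probabilities, and no reduction to the uniform density or to a corner of the cube. It covers all target points, sample sizes and node sizes at once, with an explicit constant.

**Key Words:** Double counting, layered nearest neighbors, potential nearest neighbors, regression trees, terminal node size.

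## 1 Introduction

A random forest predicts by averaging many randomized trees (Breiman, 2001). The trees are often grown until their terminal nodes are very small, in the hope that averaging will remove the resulting variance. Lin and Jeon (2002) found a limit to this effect by relating forests to nearest neighbor methods: when the splits ignore the responses, averaging gains at most a power of $\log n$. In this paper we give a short proof of their result, which is Theorem 3 of their report.

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(\mathbf X,Y)$ with
$$Y=g(\mathbf X)+\epsilon,\qquad E(\epsilon\mid\mathbf X)=0,\qquad \operatorname{var}(\epsilon\mid \mathbf X)=\sigma^2>0 .$$
Throughout, $\mathbf X$ takes values in $[0,1]^d$, and its density satisfies
$$0<a\le f(\mathbf x)\le b<\infty,\qquad \mathbf x\in[0,1]^d .$$
Note that $a\le 1\le b$. An estimator $\hat g$ is judged at a target point $\mathbf x_0$ by $\mathrm{MSE}[\hat g(\mathbf x_0)]=E[\hat g(\mathbf x_0)-g(\mathbf x_0)]^2$, and globally by $\mathrm{IMSE}(\hat g)=\int \mathrm{MSE}[\hat g(\mathbf x)]f(\mathbf x)\,d\mathbf x$.

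A tree with terminal node size $k$ partitions the cube into products of intervals, each holding between $1$ and $k$ sample points. It predicts at $\mathbf x_0$ by the mean response in the node containing $\mathbf x_0$. An average of such trees therefore has the form
$$\hat g(\mathbf x_0)=\sum_{i=1}^n W_iy_i,\qquad \sum_{i=1}^n W_i=1. \tag{1}$$
The forest is *non-adaptive* if, given the inputs, its partitions are independent of the responses.

Lin and Jeon observed that only certain sample points, the potential nearest neighbors of $\mathbf x_0$, can receive weight in (1). If there are $K$ of them, the mean squared error is at least $\sigma^2/EK$. We keep this short reduction, and prove it again for completeness. The rest of their proof estimates $EK$ in four stages. They derive a recursion in the dimension for uniform inputs and a target at a corner, solve it asymptotically by induction, compare a general target with the corner, and compare a general density with the uniform one by rescaling integrals of binomial distribution functions. Our Lemma 1 and one integration replace these four stages.

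Several authors have studied the same count. For $k=1$ and a corner target it is the number of minimal points of a random sample, which goes back to Barndorff-Nielsen and Sobel (1966) and Bentley, Kung, Schkolnick and Thompson (1978). Biau and Devroye (2010) found its asymptotic mean for $k=1$ at almost every target, under weak conditions on the density. Wager and Athey (2018) treated general $k$ through binomial tails and the distribution of a product of uniform variables. Shi, Bhattacharjee, Balasubramanian and Polonik (2024) treated Poisson samples. Mahler (2026, Theorem 4(a)) bounded the integrated error for uniform inputs and uniform splits in terms of $2^dk[1+\log(n/k)]^{d-1}$, the explicit expression that also appears below.

The closest argument to ours is that of Har-Peled (2011), for $k=1$ and uniform inputs. He tiles the cube with a grid, bounds the number of exposed tiles in each column by a waiting time estimate, and converts exposed volume into a number of points by the method of Efron (1965). We also work by columns, and we also pass between points and volumes. The saving comes from making that passage a second time, in the opposite direction, for a set of points whose size is bounded in advance. This removes the grid and the tail estimate, and it handles general $k$ and $f$ with no further work. In one dimension this step is the familiar symmetry argument for the expected coverage of an order statistic.

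Section 2 bounds the number of potential nearest neighbors, and Section 3 states the lower bound for forests. Section 4 contains a discussion. The proofs are in Section 5, and they use no result from the papers cited.

## 2 Potential nearest neighbors and columns

Fix a target point $\mathbf x_0\in[0,1]^d$ and translate the coordinates so that it becomes the origin. Write $R(\mathbf x)$ for the closed axis-parallel rectangle with opposite vertices $\mathbf 0$ and $\mathbf x$. We take Lin and Jeon's characterization by rectangles as the definition.

**Definition 1** *The sample point $\mathbf x_i$ is a $k$-potential nearest neighbor ($k$-PNN) of the target if fewer than $k$ of the other sample points lie in $R(\mathbf x_i)$. The number of $k$-PNN's is denoted by $K$.*

Write a point as $\mathbf x=(\mathbf u,t)$, and call its last coordinate $t$ the *height*. The translated cube is $U\times I$, where $U\subset[-1,1]^{d-1}$ and $I$ is an interval of length one. Define
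$$q(\mathbf u,t)=P\{\text{fewer than $k$ of }\mathbf x_2,\dots,\mathbf x_n\text{ lie in }R(\mathbf u,t)\},\qquad h(\mathbf u)=n\int_I q(\mathbf u,t)\,dt .$$
Clearly $h\le n$. Given $\mathbf x_i=(\mathbf u,t)$, that point is a $k$-PNN with probability $q(\mathbf u,t)$. Hence
$$EK=n\int_U\int_I q(\mathbf u,t)f(\mathbf u,t)\,dt\,d\mathbf u\le b\int_U h(\mathbf u)\,d\mathbf u. \tag{2}$$

We shall bound $h$ without computing $q$. Let $S(\mathbf u)\subset U$ be the closed rectangle with opposite vertices $\mathbf 0$ and $\mathbf u$, and let $v(\mathbf u)=\prod_{j=1}^{d-1}|u^{(j)}|$ be its volume. We call $S(\mathbf u)\times I$ a *column*. (When $d=1$ there is no variable $\mathbf u$: empty products equal one, and integrations over $U$ or $S(\mathbf u)$ are omitted.) Counting the points of a column that are nearest to height zero gives the following.

**Lemma 1** *For every $\mathbf u\in U$, we have $a\,v(\mathbf u)\,h(\mathbf u)\le 2k$.*

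In (2), each of the $d-1$ factors $1/|u^{(j)}|$ now contributes one logarithm.

**Theorem 1** *For every target point in $[0,1]^d$ and all $1\le k\le n$,*
$$EK\le 2^d\,\frac ba\,k\,[1+\log(n/k)]^{d-1}.$$

This is all that the lower bound for forests requires. The same count also recovers the remaining parts of Lin and Jeon's Theorems 1 and 2, which show that the order in Theorem 1 is correct.

**Proposition 1** *Fix $k$, and let $n\to\infty$.*

*(i) We have $\displaystyle\liminf_{n}\ \inf_{\mathbf x_0}\frac{EK}{(\log n)^{d-1}}\ge\frac ab\,\frac{k}{(d-1)!}$.*

*(ii) If $f\equiv1$ and the target is a corner of the cube, then $EK\sim k(\log n)^{d-1}/(d-1)!$.*

Theorem 1 of the 2002 report has $d!$ in place of $(d-1)!$. This is a misprint, since the proof there ends with $(d-1)!$.

## 3 Terminal node size and mean squared error

We can now state Lin and Jeon's theorem, with explicit constants.

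**Theorem 2** *In the model of Section 1, let $\hat g$ be a non-adaptive random forest with terminal node size $k$. If $k\le n$, then for every $\mathbf x_0\in[0,1]^d$,*
$$\mathrm{MSE}[\hat g(\mathbf x_0)]\ge\frac{a\sigma^2}{2^d\,b\,k\,[1+\log(n/k)]^{d-1}}. \tag{3}$$
*Consequently, with $\Lambda=a\sigma^2/(6^db)$, for all $n\ge2$, $k\ge1$ and $\mathbf x_0\in[0,1]^d$,*
$$\mathrm{MSE}[\hat g(\mathbf x_0)]\ge\Lambda k^{-1}(\log n)^{-(d-1)},\qquad \mathrm{IMSE}(\hat g)\ge\Lambda k^{-1}(\log n)^{-(d-1)}. \tag{4}$$

The condition $n\ge2$ only keeps $\log n$ positive, and (3) covers $n=1$. The constant $\Lambda$ does not depend on $k$, $n$, $\mathbf x_0$, the splitting scheme or the number of trees. In particular $k$ may grow with $n$. A non-adaptive forest can thus attain the optimal rate $n^{-2m/(2m+d)}$ for smoothness $m$ (Stone, 1980) only if $k$ is at least of order $n^{2m/(2m+d)}(\log n)^{-(d-1)}$.

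## 4 Summary and discussions

The proof uses one function $q$ to count two sets of points. Its integral over the cube counts the $k$-PNN's, as in (2). Its integral along a vertical line, multiplied by $v(\mathbf u)$, counts the points of a column nearest to height zero, of which there are at most $2k$. The upper bound on the density enters the first count, and the lower bound enters the second. This also explains the form of the result: one coordinate supplies the factor $k$, and each of the others supplies a logarithm.

Since the distribution of the number of points in a rectangle is never used, the inputs need not be independent. Suppose only that the conditional density of each $\mathbf x_i$, given all the others, lies between $a$ and $b$ on the cube. Let $q_i(\mathbf x)$ be the probability that fewer than $k$ of the points other than $\mathbf x_i$ lie in $R(\mathbf x)$, and put $h(\mathbf u)=\sum_i\int_Iq_i(\mathbf u,t)\,dt$. Conditioning on the other points gives $EK\le b\int_U h$ and Lemma 1 as before. Theorem 1 therefore holds unchanged. So does Theorem 2, provided that the errors, given the inputs, are uncorrelated with variance $\sigma^2$.

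## 5 Proofs

Sections 5.1 to 5.3, together with (2), form the complete proof of the main theorem.

### 5.1 Proof of Lemma 1

Fix $\mathbf u\in U$. Call a sample point $\mathbf x_i=(\mathbf w,t)$ *low* if $\mathbf w\in S(\mathbf u)$ and fewer than $k$ of the other sample points lie in $R(\mathbf u,t)$. This rectangle is the part of the column between heights $0$ and $t$.

Among any $k+1$ sample points of the column with nonnegative heights, a highest one is not low, because its rectangle contains the other $k$. So at most $k$ low points have nonnegative height. Likewise at most $k$ have negative height.

Given $\mathbf x_i=(\mathbf w,t)$ with $\mathbf w\in S(\mathbf u)$, the point is low with probability $q(\mathbf u,t)$, which does not depend on $\mathbf w$. Therefore
$$2k\ \ge\ E(\text{number of low points})=n\int_I\int_{S(\mathbf u)}q(\mathbf u,t)f(\mathbf w,t)\,d\mathbf w\,dt\ \ge\ a\,v(\mathbf u)\,h(\mathbf u).\qquad\blacksquare$$

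### 5.2 Proof of Theorem 1

For $|s|\le1$ put $\phi(s)=\min(n/k,\,1/|s|)$, so that $\phi\ge1$. Then
$$h(\mathbf u)\le\frac{2k}{a}\prod_{j=1}^{d-1}\phi(u^{(j)}).$$
Indeed, if $|u^{(j)}|\ge k/n$ for every $j$, this is Lemma 1. Otherwise some factor equals $n/k$, and the right side is at least $2n/a\ge n\ge h(\mathbf u)$. Since $\int_{-1}^1\phi(s)\,ds=2[1+\log(n/k)]$, inequality (2) gives
$$EK\le\frac{2kb}{a}\,\bigl\{2[1+\log(n/k)]\bigr\}^{d-1}.\qquad\blacksquare$$

### 5.3 Proof of Theorem 2

If $W_i\neq0$, some terminal node contains both the target and $\mathbf x_i$. Being a product of intervals, it contains $R(\mathbf x_i)$. It holds at most $k$ sample points, so $\mathbf x_i$ is a $k$-PNN. Thus at most $K$ of the weights in (1) are nonzero, and the Cauchy–Schwarz inequality gives $\sum_iW_i^2\ge1/K$.

Condition on the inputs and the partitions. The weights are then fixed. Because the forest is non-adaptive, the responses remain independent with variance $\sigma^2$, so $\hat g(\mathbf x_0)$ has conditional variance $\sigma^2\sum_iW_i^2$. By Jensen's inequality,
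$$\mathrm{MSE}[\hat g(\mathbf x_0)]\ge\sigma^2E\sum_{i=1}^nW_i^2\ge\sigma^2E(1/K)\ge\sigma^2/EK .$$
Theorem 1 now gives (3).

For $n\ge2$ we have $1+\log(n/k)\le3\log n$, which gives the first inequality in (4) when $k\le n$. If $k>n$, the forest also has terminal node size $n$, and the bound for $n$ implies the bound for $k$. Integrating against $f$ gives the second inequality. $\blacksquare$

### 5.4 Proof of Proposition 1

After reflecting some coordinates, we may assume that the translated cube contains $[0,c]^d$, with $c=1/2$ in case (i) and $c=1$ in case (ii). For $\mathbf u\in(0,c]^{d-1}$, let $N(\mathbf u)$ be the number of sample points in $R(\mathbf u,c)$. Their heights are almost surely distinct, so exactly $\min(k,N(\mathbf u))$ of them are low. As in Section 5.1,
$$E\min(k,N(\mathbf u))\le b\,v(\mathbf u)\,n\int_0^cq(\mathbf u,t)\,dt .$$
The equality in (2) then gives
$$EK\ge\frac ab\int_{(0,c]^{d-1}}E\min(k,N(\mathbf u))\,\frac{d\mathbf u}{v(\mathbf u)}=\frac ab\,(\log n)^{d-1}\int_{[0,\infty)^{d-1}}E\min(k,N)\,d\mathbf z,$$
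where we substituted $u^{(j)}=c\,n^{-z^{(j)}}$. In case (ii), with $a=b=1$, both inequalities are equalities.

Put $s=\sum_jz^{(j)}$. The mean of $N$ lies between $ac^dn^{1-s}$ and $bc^dn^{1-s}$, and its variance is at most its mean. The last integrand therefore tends to $k$ when $s<1$, by Chebyshev's inequality, and to $0$ when $s>1$. For $n\ge2$ it is at most $\min(k,bn^{1-s})\le kb\,2^{1-s}$, which is integrable. By dominated convergence, the integral tends to $k$ times the volume of the simplex $\{s<1\}$, that is, to $k/(d-1)!$. This remains true when the target varies with $n$, so both claims follow. $\blacksquare$
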